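# Where Random Feature Information Gain Explores: A Universal Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Feature Information Gain (RFIG) is meant to carry count-based exploration into continuous spaces, with a kernel deciding which states are new. We determine what an agent driven by this bonus converges to. Let the reachable set $\mathcal X$ be a polyhedral or smooth domain, and let the agent maximize reward plus $\beta$ times the mean-normalized bonus. Its return $J$ and state distribution $\rho$ then approach the maximizers of $J-\beta\,\mathrm{KL}(\mu_{\mathcal X}\|\rho)$, where $\mu_{\mathcal X}$ is the equilibrium measure of pluripotential theory. This target is concentrated towards the boundary and depends on neither the kernel nor its length-scale. For the RBF kernel, the law holds however the numbers of features and samples grow. For every other kernel with a spectral density, it holds once there are enough samples. An exact Matérn bonus maximizes a Rényi entropy instead, so random features can change the objective itself. The proof rests on pointwise asymptotics for Christoffel functions on general domains of $\mathbb R^d$, which we establish.

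## 1. Introduction

In a finite Markov Decision Process (MDP), an exploration bonus can be computed from visit counts. In a continuous MDP, something must replace the counts. Radji and Maillard (2025) propose RFIG, the information gain of a Gaussian process computed with $D$ random Fourier features. Its appeal is that a closed-form bonus should be easier to interpret than a trained network. Their analysis bounds the error in the bonus, but leaves open how an agent that follows it behaves.

**Research question.** The bonus determines the policy, the policy determines the data, and the data determine the next bonus. Because the bonus is normalized, its influence on this loop never fades. We ask:

> *Which objective does an RFIG agent end up optimizing, and how much of that objective is set by the kernel?*

**Interesting directions.** One would expect the bonus to spread visits evenly, at a resolution fixed by the length-scale. However, many random cosines can together reproduce polynomials of high degree. Polynomials resolve finer detail near the boundary of a domain than in its middle. This suggests that the shape of the domain eventually matters more than the kernel.

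**Contributions.**

1. We prove that the agent converges to the solutions of
$$\max\ \big\{J-\beta\,\mathrm{KL}(\mu_{\mathcal X}\,\|\,\rho)\big\}$$
over the achievable state distributions and returns (Theorem 8). The dynamics need not be linear, smooth or related to the kernel.
2. We show that RFIG is an inverse count over cells of equal $\mu_{\mathcal X}$-mass (Proposition 7). To do so, we find the limit of the polynomial Christoffel function at every interior point of a general, possibly nonconvex, domain (Theorem 4).
3. We prove that pure exploration with an exact Matérn kernel maximizes a Rényi entropy (Theorem 10). For this kernel, the limits of many features and many samples do not commute.

**Outline.** Section 3 defines the agent. Section 4 analyzes the bonus for given data, and Section 5 analyzes the closed loop. Appendix A contains the proofs.

## 2. Related Work

**Exploration objectives.** Bellemare et al. (2016) relate information gain to pseudo-counts. Agarwal et al. (2020) give guarantees for elliptical bonuses when the features suit the MDP. Caron et al. (2025) study the decay of information gain bonuses. Other methods choose a coverage objective and design an algorithm for it (Hazan et al., 2019; Pratticò et al., 2026). We start from the algorithm and find its objective.

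**Optimal design.** For fixed features, greedy variance maximization converges to a D-optimal design (Wynn, 1970). Mutný et al. (2023) develop this Frank–Wolfe view in Markov chains, and our Lyapunov argument adapts it. Unconstrained optimal designs for polynomials converge to the equilibrium measure (Bloom et al., 2010; Berman et al., 2011). Those are the closest results to ours. They involve neither random features nor rewards, and they do not say which distribution is selected when the dynamics make $\mu_{\mathcal X}$ unattainable.

**Kernels and polynomials.** Smooth kernels become polynomial as their length-scale tends to infinity (Driscoll and Fornberg, 2002). Here the length-scale is fixed and the kernel may be rough. Karvonen and Oates (2026) discuss the nonlocal behavior of RBF variances. For Matérn-type kernels and a fixed sampling density, the local power law behind Theorem 10 is due to Widom (1963) and Pauwels et al. (2018).

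**Christoffel functions.** Pointwise limits are known in one dimension (Máté et al., 1991; Totik, 2000). In higher dimension they are known on special domains such as the ball, and can be transferred from one weight to another (Kroó and Lubinsky, 2013). On general domains, Berman et al. (2011) prove weak convergence. We are not aware of an earlier pointwise limit in that generality.

## 3. Background on RFIG, Occupancy Measures and Polynomials

**Random features.** Let $k$ be a shift-invariant kernel on $\mathbb R^d$ with $k(x,x)=1$ whose spectral measure has a density. Following Rahimi and Recht (2007), draw independent frequencies $\omega_j$ from that density and independent uniform phases $b_j$, and set
$$\phi(x)=\sqrt{2/D}\,\big(\cos(\omega_j^\top x+b_j)\big)_{j\le D}.$$
Fix $\lambda>0$. For a finite measure $S$, define
$$\Sigma_S=\lambda I+\int\phi\phi^\top dS,\qquad u_S=\phi^\top\Sigma_S^{-1}\phi,$$
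$$\mathcal I(S)=\log\det(\Sigma_S/\lambda),\qquad d_{\rm eff}(S)=\int u_S\,dS=\operatorname{tr}(I-\lambda\Sigma_S^{-1}).$$
The function $\mathcal I$ is concave and subadditive, with gradient $u_S$. As $S$ grows, $u_S$ decreases and $d_{\rm eff}(S)$ increases. We also use the standard relations
$$u_S(x)=\sup_{w\in\mathbb C^D\setminus\{0\}}\frac{|w^\top\phi(x)|^2}{\lambda\|w\|^2+\int|w^\top\phi|^2dS},\tag{1}$$
$$\mathcal I(S+S')-\mathcal I(S)\ge\log\Big(1+\int u_S\,dS'\Big),\qquad \frac{d}{d\tau}\mathcal I(\tau S)=\frac{d_{\rm eff}(\tau S)}{\tau}.\tag{2}$$

**Occupancy measures.** States lie in a compact set $\mathcal X\subset\mathbb R^d$. Running a policy $\pi$ from a reset gives an expected return $J^\pi\in[0,1]$ and a batch of $B$ stored states, which may be dependent. Let $\rho^\pi$ be the expectation of their empirical distribution.

Let $\mathcal K$ be the closed convex hull of the pairs $(\rho^\pi,J^\pi)$. Measures carry the weak topology, so $\mathcal K$ is compact and metrizable. For a measure $\rho$, we write $\rho(x)$ for the density of its absolutely continuous part.

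**The agent.** We write the regularization parameter of RFIG as $B\lambda$. Fix $\beta>0$ and tolerances $\epsilon_t\to0$.

> **Algorithm 1.** Start from any policy $\pi_1$. For $t=1,2,\dots$:
>
> 1. Run $\pi_t$. Let $S_t$ be the sum of the empirical distributions of the first $t$ batches.
> 2. Compute the RFIG bonus $r_t^+=\frac12\log(1+u_{S_t}/B)$ and its mean over the stored states, $z_t=t^{-1}\int r_t^+dS_t$.
> 3. Choose $\pi_{t+1}$ that maximizes $J^\pi+\beta\int (r_t^+/z_t)\,d\rho^\pi$ to within $\epsilon_t$.

This idealizes the loop of Radji and Maillard: policy optimization is asymptotically accurate, the state normalization is frozen, and the bonus is normalized by its mean. We study the empirical state distribution $\bar\rho_T=S_T/T$ and the average return $\bar J_T=T^{-1}\sum_{t\le T}J^{\pi_t}$.

**Polynomials.** Let $\mathcal P_n$ be the polynomials of total degree at most $n$, and let $N_n=\dim\mathcal P_n\sim n^d/d!$. Write $\|p\|_{\mathcal X}$ for the supremum norm and $|E|$ for Lebesgue measure. The reciprocal of the Christoffel function is
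$$K_n(x)=\sup\Big\{|p(x)|^2:\ p\in\mathcal P_n,\ \int_{\mathcal X}|p|^2\le1\Big\}.$$
It satisfies $\int_{\mathcal X}K_n=N_n$.

## 4. Random Feature Information Gain as a Count

We first find how finely polynomials resolve each part of the domain. We then transfer the answer to random features.

### 4.1 Derivation

**Assumption 1 (Domain).** $\mathcal X$ is a finite union of $d$-dimensional polytopes and closures of bounded $C^2$ domains.

Boxes, balls and mazes all qualify.

**Definition 2 (Local frequencies).** For an interior point $x$, let
$$\Omega(x)=\overline{\operatorname{conv}}\Big\{\frac{\nabla q(x)}{n}:\ n\ge1,\ q\in\mathcal P_n\text{ real},\ q(x)=0,\ \|q\|_{\mathcal X}\le1\Big\}.$$
Set
$$m(x)=\frac{d!\,|\Omega(x)|}{(2\pi)^d},\qquad \mu_{\mathcal X}=m(x)\,dx.$$

The set $\Omega(x)$ is symmetric. It is bounded by Bernstein's inequality, and linear polynomials show that it contains a ball. Thus $0<m(x)<\infty$. This geometry goes back to Baran (1992) and Dubiner (1995). For convex domains, volume formulas of this type for the equilibrium measure are due to Bedford and Taylor (1986) and Burns et al. (2010).

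**Lemma 3 (Peak polynomials).** Let $x_0$ be an interior point and $\varepsilon>0$. There are a neighborhood $U$ of $x_0$ and a bounded function $\Psi\ge0$ with $\int_{\mathbb R^d}\Psi\le(1+\varepsilon)d!/m(x_0)$ such that the following holds. For all large $l$ and all $x\in U$, some complex $p\in\mathcal P_l$ satisfies
$$p(x)=1,\qquad |p(y)|^2\le\Psi(l(y-x))\quad\text{for all }y\in\mathcal X.$$

The next theorem shows that these peaks are asymptotically optimal.

**Theorem 4 (Pointwise Christoffel limit).** Under Assumption 1, $K_n(x)/N_n\to m(x)$ at every interior point, and also in $L^1(\mathcal X)$. In particular, $\mu_{\mathcal X}$ is a probability measure.

Berman et al. (2011) show that $K_n\,dx/N_n$ converges weakly to the pluripotential equilibrium measure whenever $\sup_{\mathcal X}K_n=e^{o(n)}$, which holds here. So $\mu_{\mathcal X}$ is that measure. We use this identification only for its name and for the known formula on the cube (Bedford and Taylor, 1986):
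$$m(x)=\prod_{i=1}^d\frac1{\pi\sqrt{1-x_i^2}}\qquad\text{on }[-1,1]^d.\tag{3}$$

### 4.2 Application to Random Fourier Features

Let $n_D=(d!\,D)^{1/d}$, roughly the degree at which polynomials have dimension $D$. We let $D$ and $T$ tend to infinity, with everything else fixed, in either of two regimes.

- **(R1)** $k$ is an RBF kernel of any length-scale. No relation between $D$ and $T$ is required.
- **(R2)** $k$ is any kernel with a spectral density, and $\log T\ge2n_D\log n_D$.

**Proposition 5 (Random features imitate polynomials).** Every sequence of pairs $(D,T)$ in (R1) or (R2) has a subsequence with the following property. There are numbers $n\to\infty$ with $n\log n\le\log T$ such that, almost surely and with $N=n^d/d!$:

- **(P1)** For each $\varepsilon\in(0,1)$, eventually every polynomial $p$ with degree at most $(1-\varepsilon)n$ and $\|p\|_{\mathcal X}\le1$ admits weights $w$ with
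$$\|p-w^\top\phi\|_{\mathcal X}\le n^{-\varepsilon n/5},\qquad\|w\|^2\le T^{1-\varepsilon/2}.$$
- **(P2)** $d_{\rm eff}(S)\le(1+o(1))N$, uniformly over measures $S$ on $\mathcal X$ of mass at most $T$.
- **(P3)** $\phi(x)^\top\phi(y)\to k(x,y)$ uniformly on $\mathcal X\times\mathcal X$.

Polynomials therefore occupy almost all the directions that the data can resolve. In (R2) we have $N=D$, so the proof cannot afford to waste a constant fraction of the features. The following lemma makes this possible.

**Lemma 6 (Moment matching).** Let the vectors $\zeta_j$ be i.i.d. with a bounded, compactly supported density, and let the $b_j$ be independent uniform phases. Fix $\varepsilon\in(0,1)$ and let $M=\lceil(1+\varepsilon)N_L\rceil$. There is a constant $C$, independent of $L\ge1$, such that the following holds with probability at least $1-2^{-N_L}$. For every $a=(a_\gamma)_{|\gamma|\le L}$, some $c\in\mathbb R^M$ satisfies
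$$\sum_{j\le M}c_j\,\zeta_j^\gamma\cos(b_j+|\gamma|\pi/2)=a_\gamma\ \text{ for all }|\gamma|\le L,\qquad\|c\|_1\le C^L\|a\|_1.$$

Combining Proposition 5 with Section 4.1 identifies the bonus.

**Proposition 7 (RFIG is an inverse count).** Suppose that Assumption 1 and the conclusions of Proposition 5 hold.

(i) Take any measures $S$ on $\mathcal X$ of mass $t\sim T$ with $S/t\to\rho$. For every probability measure $\rho'$ on $\mathcal X$,
$$\liminf\ \frac tN\int u_S\,d\rho'\ \ge\ \int\frac{\rho'(x)}{\rho(x)}\,d\mu_{\mathcal X},$$
where $0/0=0$ and $a/0=\infty$ for $a>0$.

(ii) If $\rho$ is a continuous positive probability density on $\mathcal X$, then $(T/N)\,u_{T\rho}\to m/\rho$ in $L^1$.

By (ii), the bonus at $x$ behaves like $1/(2\hat n(x))$, where $\hat n(x)=BT\rho(x)/(Nm(x))$. This is the expected number of stored states in a cell around $x$ of $\mu_{\mathcal X}$-mass $1/N$. Part (i) holds for arbitrary data, so it also applies to data that the agent chooses.

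## 5. The Long-Run Behavior of RFIG in RL

### 5.1 The Limit Law

Define
$$F(\rho,J)=J-\beta\,\mathrm{KL}(\mu_{\mathcal X}\|\rho).$$
We say that $\mathcal X$ is *reachable* if $F$ is finite somewhere on $\mathcal K$. It suffices that some mixture of policies has a state density bounded below on $\mathcal X$.

**Theorem 8 (Main result).** Let $\mathcal X$ satisfy Assumption 1 and be reachable. In either regime (R1) or (R2), Algorithm 1 satisfies
$$\operatorname{dist}\Big((\bar\rho_T,\bar J_T),\ \operatorname*{argmax}_{\mathcal K}F\Big)\longrightarrow0\qquad\text{in probability}.$$
All maximizers have the same return $J_\infty$ and the same density $\rho_\infty(x)$, which is positive almost everywhere.

**Corollary 9 (Coverage and its cost).** For every $(\rho,J)\in\mathcal K$,
$$\int\frac{\rho(x)}{\rho_\infty(x)}\,d\mu_{\mathcal X}\le1+\frac{J_\infty-J}{\beta}.$$
In particular, $J_\infty\ge\sup_\pi J^\pi-\beta$.

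Suppose further that the agent moves freely, meaning that $\mathcal K$ consists of all pairs $(\rho,\int r\,d\rho)$ for a continuous reward $r$. Then
$$\rho_\infty(x)=\frac{\beta\,m(x)}{c-r(x)},$$
where $c\ge\max r$ is the smallest value for which this density has mass at most one. Any remaining mass sits on the maximizers of $r$. For $r=0$, the limit is $\mu_{\mathcal X}$.

When $c=\max r$, the loss in return is exactly $\beta$. The bound in the corollary is therefore attained.

### 5.2 Details that Matter

**Length-scale, regularization and subsampling.** The function $F$ does not involve the length-scale, $\lambda$ or $B$. Since $\mu_{\mathcal X}$ is covariant under affine maps, affine state normalization does not change the limit either. The coefficient $\beta$ does change it.

**Boundary bias.** By (3), a freely moving explorer on $[-1,1]^{10}$ spends about $3.4\%$ of its time in $[-0.9,0.9]^{10}$. That region holds about $35\%$ of the volume.

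**Removing the bias.** On $[-1,1]^d$, give the features the input $(\sin(\pi s_i/2))_{i\le d}$ in place of the state $s$. This homeomorphism sends the uniform distribution to (3). Applying Theorem 8 to the transformed states gives the objective $J-\beta\,\mathrm{KL}(\mathrm{Unif}\|\rho)$, provided it is finite somewhere on $\mathcal K$.

**Exact kernel or random features.** For a rough kernel, the exact bonus has a different limit. Here $\phi$ is the canonical feature map into the kernel's Hilbert space.

**Theorem 10 (Exact Matérn bonus).** Let $\mathcal X$ be as in Theorem 8 and let $J^\pi\equiv0$. Run Algorithm 1 with the exact Matérn kernel of smoothness $\nu>0$, and put $\alpha=d/(2\nu+d)$. Then $\bar\rho_T$ converges in probability to the set of maximizers over $\mathcal K$ of
$$Z(\rho)=\int\rho(x)^\alpha\,dx.$$

Maximizing $Z$ is the same as maximizing the Rényi entropy of order $\alpha$. Table 1 compares the limits.

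| Bonus | Objective without reward | Limit under free movement in a box |
|---|---|---|
| Exact Matérn | Maximize $\int\rho^{d/(2\nu+d)}$ | Uniform |
| Matérn features, (R2) | Minimize $\mathrm{KL}(\mu_{\mathcal X}\Vert\rho)$ | Product of arcsine laws |
| RBF features, (R1) | Minimize $\mathrm{KL}(\mu_{\mathcal X}\Vert\rho)$ | Product of arcsine laws |

*Table 1: Long-run objectives of information gain bonuses.*

## 6. Conclusion

In the long run, normalized RFIG acts as a logarithmic barrier on the state distribution, weighted by the equilibrium measure of the reachable set. It covers that set at a cost of at most $\beta$ in return, and it favors the boundary. In the regimes studied here, changing the kernel does not change this objective, whereas a nonlinear change of state coordinates does.

**Broader impact.** The proofs use the environment only through the convex set $\mathcal K$. They therefore also describe uncertainty sampling and constrained experimental design with random features.

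**Future directions.** Our results give no rate. The effective degree is at most of order $\min\{D^{1/d},\log T/\log\log T\}$, so short runs and high-dimensional tasks can be far from the limit. Also open are Matérn features with fewer samples than (R2) requires, and normalization by a standard deviation.

# Supplementary Materials

## A. Full Proofs

After a translation and a dilation, assume that $0\in\mathcal X$ and $\operatorname{diam}\mathcal X\le1$. This changes only the length-scale, since the phases remain uniform. Constants $C$ may depend on all fixed quantities, but not on degrees, $D$, $T$ or $t$.

### A.1 Polynomial Inequalities

We use three classical facts about $p\in\mathcal P_n$, $n\ge1$.

- **Bernstein.** If $|p|\le1$ on a ball of radius $2r$, then $|\nabla p|\le Cn/r$ on the concentric ball of radius $r$.
- **Remez** (Brudnyi and Ganzburg, 1973). For a cube $Q$ and a measurable set $E\subset Q$, we have $\|p\|_Q\le(4d|Q|/|E|)^n\|p\|_E$. On a fixed cube, $\|p\|_Q$ and the $\ell^1$ norm of the coefficients of $p$ agree up to a factor $C^n$.
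- **Model domains.** On $[-1,1]^d$, the standard Legendre bounds give $K_n(x)\le Cn^d\prod_i\min\{n,(1-x_i^2)^{-1/2}\}$. On the unit ball, $K_n(x)\le Cn^d\min\{n,(1-|x|^2)^{-1/2}\}$ (Petrushev and Xu, 2008).

Each point of a simplex has a relative neighborhood that is a parallelepiped. By triangulation and compactness, a polytope is a finite union of parallelepipeds. In a $C^2$ domain, a point at depth $\delta$ lies at depth at least $\min\{\delta,r_0\}$ in an inscribed ball of fixed radius $r_0$. Since $K_n$ decreases when the domain grows,
$$\sup_n n^{-d}K_n\ \text{ lies in }L^{3/2}(\mathcal X)\text{ and is locally bounded in the interior.}\tag{4}$$

The same comparison gives $\sup_{\mathcal X}K_n\le Cn^{2d}$. Dilating a centrally symmetric convex set by $1+\delta$ multiplies the supremum of $p$ by at most $e^{n\sqrt{2\delta}}$, by Chebyshev's growth bound on lines through the center. Hence, for fixed $R$,
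$$|p(y)|\le e^{C\sqrt n}\|p\|_{L^2(\mathcal X)}\qquad\text{if }\operatorname{dist}(y,\mathcal X)\le R/n.\tag{5}$$

For odd $j$, define the window
$$w_j(z)=\prod_{i=1}^d\frac{\sin(j\arcsin z_i)}{jz_i}.$$
It is a polynomial of degree at most $dj$ with $w_j(0)=1$. On $[-1,1]^d$ it satisfies $|w_j(z)|\le\prod_i\min\{1,1/(j|z_i|)\}$. If $j/l\to\eta>0$, then, locally uniformly in $v$,
$$w_j(v/l)\to(2\eta)^{-d}\int_{[-\eta,\eta]^d}e^{i\xi^\top v}d\xi.\tag{6}$$

### A.2 Peak Polynomials

*Proof of Lemma 3.* We first build plane waves by composing with Chebyshev polynomials, an idea familiar from Totik's one-dimensional work.

Let $q\in\mathcal P_s$ be admissible in the definition of $\Omega(x_0)$, and put $\vartheta=\arccos q$. For $x$ near $x_0$, set
$$E(y)=e^{-ij\vartheta(x)}\Big(\cos j\vartheta(y)+i\sin j\vartheta(y)\,\frac{\sin\vartheta(y)}{\sin\vartheta(x)}\Big).$$
This is a polynomial in $y$ of degree at most $(j+1)s$. It equals $1$ at $x$ and is bounded by $2$ on $\mathcal X$. Take $j=\lfloor\tau l/s\rfloor$ with $\tau>0$. As $l\to\infty$ and $x\to x_0$,
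$$E(x+v/l)\to\exp\big(-i\tau\,\nabla q(x_0)^\top v/s\big)$$
locally uniformly in $v$.

Let $\xi\in(1-\delta)\operatorname{int}\Omega(x_0)$. Then $\xi$ is a finite positive combination of vectors $-\nabla q(x_0)/s$, with weights summing to $1-\delta$. Multiplying the corresponding polynomials gives a uniformly bounded polynomial $E_\xi$ of degree at most $(1-\delta)l+C$. It satisfies $E_\xi(x)=1$ and $E_\xi(x+v/l)\to e^{i\xi^\top v}$.

For small $\delta$, and then small $\eta<\delta/(2d)$, choose nonoverlapping cubes $\xi_a+[-\eta,\eta]^d$, $a\le M$, with centers in $(1-\delta)\operatorname{int}\Omega(x_0)$. We can arrange that their union $A$ satisfies $|A|>|\Omega(x_0)|/(1+\varepsilon)$. With odd $j\sim\eta l$, put
$$p(y)=w_j(y-x)\,\frac1M\sum_{a\le M}E_{\xi_a}(y).$$
For large $l$ we have $p\in\mathcal P_l$ and $p(x)=1$. By (6), locally uniformly,
$$p(x+v/l)\to\psi(v)=\frac1{|A|}\int_Ae^{i\xi^\top v}d\xi.$$
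Plancherel's identity gives $\|\psi\|_2^2=(2\pi)^d/|A|<(1+\varepsilon)d!/m(x_0)$.

Whenever $x+v/l\in\mathcal X$, we also have the integrable bound $|p(x+v/l)|^2\le C\prod_i\min\{1,v_i^{-2}\}$. Let $\Psi$ equal this bound outside a large ball, and $|\psi|^2$ plus a small constant inside it. Then $\Psi$ has the required properties for small $U$ and large $l$. ∎

### A.3 Pointwise Christoffel Limit

*Proof of Theorem 4.* Fix an interior point $x_0$ and write $\Omega=\Omega(x_0)$. Lemma 3 gives $\liminf n^{-d}K_n(x_0)\ge|\Omega|/(2\pi)^d$. For the upper bound we pass to a rescaled limit, as Lubinsky (2008) does in one dimension.

Choose real $p_n\in\mathcal P_n$ with $\int_{\mathcal X}p_n^2=n^{-d}$ and $p_n(x_0)^2=n^{-d}K_n(x_0)$. Let $f_n(v)=p_n(x_0+v/n)$. By (4) and Bernstein's inequality, there is $r>0$ such that $f_n$ and $\nabla f_n$ are uniformly bounded on $|v|\le2rn$.

Take a subsequence that attains the limsup and on which $f_n\to f$ locally uniformly. Fatou's lemma gives $\|f\|_2\le1$. It suffices to show that the Fourier transform $\hat f$ vanishes almost everywhere outside $\Omega$. Indeed, inversion and Cauchy–Schwarz then give $f(0)^2\le|\Omega|/(2\pi)^d$.

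*Step 1: a gradient bound.* We claim that for every real Schwartz function $g$, the convolution $h=f*g$ satisfies
$$\nabla h(0)\in\big(\|h\|_\infty+|h(0)|\big)\,\Omega.\tag{7}$$
Approximating $g$ and $\nabla g$ in $L^2$, we may assume that $g$ has compact support. Then $h_n=f_n*g$ lies in $\mathcal P_n$, and $h_n\to h$ locally uniformly together with its gradient. With odd $j\sim\eta n$, define
$$q_n(x_0+z)=\big(h_n(nz)-h_n(0)\big)\,w_j(z)\,(1-|z|^2)^j.$$
We bound $q_n$ on three parts of $\mathcal X$.

- For $|z|\le R/n$, we have $|q_n|\le\|h\|_\infty+|h(0)|+o(1)$.
- For $R/n\le|z|\le r$, the first factor is bounded, so $|q_n|\le C/(\eta R)$.
- For $|z|\ge r$, (5) gives $|q_n|\le e^{C\sqrt n-jr^2}\to0$.

Since $R$ is arbitrary, $\limsup\|q_n\|_{\mathcal X}\le\|h\|_\infty+|h(0)|$. Moreover, $q_n(x_0)=0$, $\nabla q_n(x_0)=n\nabla h_n(0)$ and $\deg q_n\le n+(d+2)j$. Applying Definition 2, and letting $n\to\infty$ and then $\eta\to0$, proves (7).

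*Step 2: isolating one frequency.* Let $\xi$ be a Lebesgue point of $\hat f$ with $\hat f(\xi)\ne0$. Let $\chi_\delta\ge0$ be a smooth mollifier of radius $\delta$. The function
$$H_\delta(v)=\int\frac{\hat f(\zeta)}{\hat f(\xi)}\,\chi_\delta(\zeta-\xi)\,e^{i\zeta^\top v}d\zeta$$
is the convolution of $f$ with a Schwartz function. As $\delta\to0$,
$$\|H_\delta\|_\infty\le1+o(1),\qquad H_\delta(0)\to1,\qquad\nabla H_\delta(0)\to i\xi.$$
Because $f$ is real, (7) applies to $h=\operatorname{Im}H_\delta$. In the limit it gives $\xi\in\Omega$.

This proves pointwise convergence. Since $\partial\mathcal X$ has measure zero, (4) gives convergence in $L^1$, and hence $\int m=1$. ∎

### A.4 Random Features Imitate Polynomials

*Proof of Lemma 6.* Let $\psi_j=(\zeta_j^\gamma\cos(b_j+|\gamma|\pi/2))_{|\gamma|\le L}$. We first show that for each $\delta\in(0,1)$ there is $C$ such that
$$\|v\|_\infty>C^L\quad\Longrightarrow\quad\mathbb P(|v^\top\psi_1|\le1)\le2\delta.\tag{8}$$
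Write $v^\top\psi_1=P(\zeta_1)\cos b_1+P'(\zeta_1)\sin b_1$, where the coefficients of the polynomials $P$ and $P'$ are the numbers $\pm v_\gamma$. One of them has a coefficient larger than $C^L$ in absolute value. By Remez's inequality and the density bound, for large $C$ that polynomial is smaller than $1/\delta$ in absolute value with probability at most $\delta$. Otherwise $v^\top\psi_1$ is a sinusoid in $b_1$ of amplitude at least $1/\delta$, and it lies in $[-1,1]$ with probability at most $\delta$. This proves (8).

We now use a compression argument in the manner of Calafiore and Campi (2006). Almost surely, any $N_L$ of the $\psi_j$ are linearly independent. The polytope
$$\{v:\ |v^\top\psi_j|\le1\text{ for all }j\le M\}$$
is then bounded. Each vertex is determined by $N_L$ constraints and their signs, and it must satisfy the other $M-N_L$ constraints, which are independent of those. By (8), a vertex with $\|v\|_\infty>C^L$ exists with probability at most
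$$2^M2^{N_L}(2\delta)^{M-N_L}\le2^{-N_L}$$
for small $\delta$. When there is no such vertex, taking polars shows that $\operatorname{conv}\{\pm\psi_j\}$ contains the $\ell^1$ ball of radius $C^{-L}$. ∎

*Proof of Proposition 5.* In (R2), set $\theta=0$ and $n=n_D$. In (R1), pass to a subsequence on which $\min\{1,\log\log D/\log\log T\}\to\theta\in[0,1]$, and set
$$n=\min\Big\{n_D,\ \frac{\log T}{(2-\theta)\log\log T}\Big\}.$$
In both cases,
$$n\to\infty,\qquad N\le D,\qquad(2-\theta)\,n\log n\le\log T.\tag{9}$$

Property (P3) is the uniform strong law of large numbers. We prove the other two for each fixed $\varepsilon$, with probability tending to one. A diagonal subsequence and the Borel–Cantelli lemma then give the almost sure statement.

*Property (P2).* If $n=n_D$, use $d_{\rm eff}\le D=N$. Otherwise the frequencies are Gaussian. Put $L=\lceil(1+\varepsilon)n\rceil$. With probability tending to one,
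$$\frac1D\sum_j|\omega_j|^{2L}\le\big(C\min\{\log D,L\}\big)^L\le L^{(\theta+o(1))L}.$$
Here the bound with $\log D$ comes from the largest frequency, and the bound with $L$ from Markov's inequality.

By Taylor's theorem, every $\phi(x)$ lies within squared distance
$$2L^{(\theta+o(1))L}/(L!)^2=T^{-1-\varepsilon+o(1)}$$
of a fixed subspace of dimension at most $N_L$. The eigenvalues of $\int\phi\phi^\top dS$ beyond the largest $N_L$ therefore sum to $o(1)$. Hence $d_{\rm eff}(S)\le N_L+o(1)$, and $N_L\sim(1+\varepsilon)^dN$.

*Property (P1).* Now put $L=\lceil(1-\varepsilon/2)n\rceil$ and $M=\lceil(1+\varepsilon/8)N_L\rceil$. By rejection sampling, retain each feature with some probability $\kappa$, so that the retained frequencies have the form $W\zeta_j$ with $\zeta_j$ as in Lemma 6.

- If $\theta=0$, take $W=1$ and $\theta'=0$. Restrict the spectral density to a bounded set on which it is bounded, with $\kappa\ge1-\varepsilon/8$. Note that $M\le(1-3\varepsilon/8+o(1))D$.
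- If $\theta>0$, choose $\theta'\in(0,\theta)$ with $(2-\theta')(1-\varepsilon)<(2-\theta)(1-\varepsilon/2)$. Take $W=n^{\theta'/2}$ and $\zeta_j$ uniform on $[-1,1]^d$. The Gaussian density allows $\kappa=e^{-CW^2}$. Since $W^2=o(\log D)$, we have $\kappa D\ge\sqrt D\gg M$.

Split the retained features into groups of size $M$. With probability tending to one, there is at least one full group, and at least half of the full groups satisfy Lemma 6. The number $G$ of these good groups then satisfies $D/G\le CM/\kappa\le C^n$.

Let $p=\sum p_\gamma x^\gamma$ be as in (P1), and set $a_\gamma=\gamma!\,p_\gamma/W^{|\gamma|}$. In each good group, Lemma 6 gives coefficients with
$$\|c\|_1\le C^n(n/W)^{(1-\varepsilon)n}$$
such that $\sum_jc_j\cos(W\zeta_j^\top x+b_j)$ has Taylor polynomial $p$ through degree $L$. Since $W\le\sqrt n$, the remainder on $\mathcal X$ is eventually at most
$$\|c\|_1\frac{(CW)^{L+1}}{(L+1)!}\le C^n(W/n)^{\varepsilon n/2}\le n^{-\varepsilon n/5}.$$
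Averaging over the good groups preserves this error. By (9), the resulting weights eventually satisfy
$$\|w\|^2\le\frac D{2G}\max\|c\|_1^2\le C^n\,n^{(2-\theta')(1-\varepsilon)n}\le T^{1-\varepsilon/2}.\qquad∎$$

### A.5 RFIG Is an Inverse Count

We use the following localization lemma twice.

**Lemma 11.** Let $\rho_j\to\rho$ be probability measures on $\mathcal X$. Let $f\ge0$ be integrable, and let $v_j\ge0$ satisfy $v_jf\,dx\to\sigma$ for a finite measure $\sigma$. Almost every interior point $x_0$ has the following property. If $a\ge0$, $0\le\Psi\in L^1$, $l_j\to\infty$, and
$$\frac1{v_j(x)}\le a+l_j^d\int\Psi(l_j(y-x))\,d\rho_j(y)+o(1)$$
uniformly near $x_0$, then $f(x_0)\le\sigma(x_0)\big(a+\|\Psi\|_1\,\rho(x_0)\big)$.

*Proof.* Let $Q$ be a small closed ball centered at $x_0$. By Cauchy–Schwarz, $(\int_Q\sqrt f)^2\le\int_Qv_jf\cdot\int_Q1/v_j$. The convolutions in the hypothesis converge weakly to $\|\Psi\|_1\rho$. The portmanteau theorem therefore gives
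$$\Big(\int_Q\sqrt f\Big)^2\le\sigma(Q)\big(a|Q|+\|\Psi\|_1\rho(Q)\big).$$
Divide by $|Q|^2$ and apply Lebesgue's differentiation theorem. The exceptional set depends only on $f$, $\sigma$ and $\rho$. ∎

*Proof of Proposition 7.* Let $v=tu_S/N$ and $l=\lfloor(1-\varepsilon)n\rfloor$. Approximate the real and imaginary parts of the peak polynomials of Lemma 3 using (P1), and insert the resulting weights in (1). Both $Nn^{-\varepsilon n/5}$ and $NT^{-\varepsilon/2}$ tend to zero. Uniformly near $x_0$, we obtain
$$\frac1{v(x)}\le\frac{1+\varepsilon}{d!\,(1-\varepsilon)^d}\ l^d\int\Psi(l(y-x))\,\frac{dS(y)}t+o(1).\tag{10}$$

For (i), we may assume that the liminf is finite. Pass to a subsequence that attains it and on which $v(x)\rho'(x)\,dx\to\sigma$. Apply Lemma 11 to (10) and let $\varepsilon\to0$. This gives $\sigma(x)\rho(x)\ge m(x)\rho'(x)$ almost everywhere, and integrating proves (i).

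For (ii), evaluating (10) at $x=x_0$ gives $\liminf v\rho\ge m$ at every interior point. Hence $\int(m-v\rho)_+\to0$. By (P2), $\int v\rho\le1+o(1)$, while $\int m=1$. So $v\rho\to m$ in $L^1$. Since $\rho$ is bounded below, (ii) follows. ∎

### A.6 The Limit Law

*Proof of Theorem 8.* The function $F$ is upper semicontinuous on the compact set $\mathcal K$, so it attains a finite maximum $F^*$. Since $m>0$, strict concavity of the logarithm makes the density of a maximizer unique. Its return is then unique too. Finiteness of $F^*$ makes the density positive almost everywhere.

It suffices to prove convergence along a further subsequence of any given subsequence. By Proposition 5, we may condition on features that satisfy (P1)–(P3). Write
$$u_t=u_{S_t},\qquad d_t=d_{\rm eff}(S_t),\qquad \rho_t=\rho^{\pi_t}.$$
Fix a distribution $\rho_0$ in $\mathcal K$ whose density is positive almost everywhere.

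*Step 1: a rough bound.* Let $a_t=\max_{\mathcal K}\int u_t\,d\rho$, which is nonincreasing in $t$. We have $u_t\le2/\lambda$ and
$$\frac{u_t}{1+\|u_t\|_{\mathcal X}}\le2Br_t^+\le u_t.\tag{11}$$
The choice of $\pi_{t+1}$ therefore gives $a_t\le C\int u_t\,d\rho_{t+1}+Cd_t/t$. Writing $\mathbb E_t$ for expectation given the history up to that choice, (2) gives
$$\mathbb E_t\big[\mathcal I(S_{t+1})-\mathcal I(S_t)\big]\ge\frac{\int u_t\,d\rho_{t+1}}{1+\|u_t\|_{\mathcal X}}.\tag{12}$$
By (2) and (P2), $\mathcal I(S)\le CN\log T$ whenever $S$ has mass at most $T$. Summing over $t$ yields $\sum_{t<T}\mathbb Ea_t\le CN\log T$.

Let $t_0=\lceil T/\log^4T\rceil$. By monotonicity and Markov's inequality, the event
$$\mathcal E=\{a_{t_0}\le N\log^7T/T\}$$
fails with probability $O(\log^{-2}T)$.

*Step 2: the normalization.* We claim that on $\mathcal E$, uniformly for $t_0\le t\le T$,
$$\|u_t\|_{\mathcal X}=o(1),\qquad d_t=(1+o(1))N.\tag{13}$$

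For the first claim, note that $\int u_{t_0}d\rho_0=o(1)$ and that $\rho_0$ has full support. The functions $\sqrt{u_{t_0}}$ are asymptotically equicontinuous by (P3), because
$$\big|\sqrt{u_t(x)}-\sqrt{u_t(y)}\big|\le\|\phi(x)-\phi(y)\|/\sqrt\lambda.$$
So $u_{t_0}\to0$ uniformly, and $u_t\le u_{t_0}$.

For the second claim, let $A=\int\phi\phi^\top d\rho_0$ and $l=\lfloor(1-\varepsilon)n\rfloor$. The density of $\rho_0$ is bounded below on a set of positive measure. Remez's inequality thus gives $\|p\|_{\mathcal X}\le C^n\|p\|_{L^2(\rho_0)}$ on $\mathcal P_l$.

Apply (P1) to an $L^2(\rho_0)$-orthonormal basis of $\mathcal P_l$, and collect the weights as the columns of a matrix $\mathbf W$. Since $n=o(\log T)$, eventually
$$\mathbf W^\top A\mathbf W\succeq I/2,\qquad\|\mathbf W\|^2\le T^{1-\varepsilon/3}.$$
So $A$ has $N_l$ eigenvalues of size at least $T^{-1+\varepsilon/3}/2$. If $\Pi$ projects onto the corresponding eigenvectors, then
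$$d_{t_0}\ge\operatorname{tr}\big(\Pi(I-\lambda\Sigma_{S_{t_0}}^{-1})\big)\ge N_l-2\lambda T^{1-\varepsilon/3}a_{t_0}=N_l-o(1).$$
As $\varepsilon$ is arbitrary, monotonicity of $d_t$ and (P2) prove (13). Together with (11), this gives
$$r_t^+/z_t=(1+o(1))\,tu_t/N\quad\text{on }\mathcal E,\text{ uniformly in }x\text{ and }t\in[t_0,T].\tag{14}$$

*Step 3: a Lyapunov function.* Define
$$V_t=\bar J_t+\frac\beta N\mathcal I(S_t)-\beta\log t,\qquad V^*=\max_{\mathcal K}\Big[J+\frac\beta N\mathcal I(T\rho)\Big]-\beta\log T,$$
and the optimality gap
$$g_t=\max_{\mathcal K}\Big[J+\frac{\beta t}N\int u_t\,d\rho\Big]-\bar J_t-\beta.$$
Put $G_t=V^*-\mathbb EV_t$ and $\bar g_t=\mathbb E[\mathbf 1_{\mathcal E}\,g_t]$. We always have $|V^*-V_t|\le C\log T$. Since $(\mathbb E\bar\rho_T,\mathbb E\bar J_T)\in\mathcal K$, Jensen's inequality gives $G_T\ge0$.

We show that, for some deterministic $\eta\to0$ and all $t_0\le t<T$,
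$$(t+1)(G_t-G_{t+1})\ge(1-\eta)\bar g_t-C\eta,\tag{15}$$
$$G_t\le\bar g_t+C\eta\big(1+\log(T/t)\big).\tag{16}$$

On $\mathcal E$, (12) and (13) give
$$(t+1)\,\mathbb E_t[V_{t+1}-V_t]\ge J^{\pi_{t+1}}+(1-o(1))\frac{\beta t}N\int u_t\,d\rho_{t+1}-\bar J_t-\beta-o(1).$$
By (14) and the choice of $\pi_{t+1}$, the right side is at least $(1-\eta)g_t-C\eta$. Off $\mathcal E$, the left side is at least $-1-2\beta$. This proves (15).

For (16), use (2) and (P2), and then concavity. For any probability measure $\rho$,
$$\mathcal I(T\rho)-(1+\eta)N\log(T/t)\le\mathcal I(t\rho)\le\mathcal I(S_t)+t\int u_t\,d\rho-d_t.$$
By (13), this gives $V^*-V_t\le g_t+C\eta(1+\log(T/t))$ on $\mathcal E$. The complement of $\mathcal E$ contributes $O(1/\log T)$ to the expectation. This proves (16).

Combining (15) and (16) and taking positive parts gives
$$G_{t+1}^+\le\Big(1-\frac1{2(t+1)}\Big)G_t^++\frac{C\eta(1+\log(T/t))}{t+1}.$$
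Hence, for $T/2\le t\le T$,
$$G_t^+\le C\sqrt{t_0/T}\,\log T+C\eta\sum_{s\le T}\frac{1+\log(T/s)}{\sqrt{sT}}=o(1).$$

Fix $\delta\in(0,1/2)$. Divide (15) by $t+1$ and sum over $(1-\delta)T\le t<T$. Since $G_T\ge0$, the smallest $\bar g_t$ in this range is at most $o(1)$. Letting $\delta\to0$ slowly gives deterministic times $t\sim T$ with $\limsup\bar g_t\le0$.

*Step 4: the limit.* At these times, take any subsequence on which $(\bar\rho_t,\bar J_t)$ converges in law, say to $(\rho,J)$. For continuous $f$, the difference
$$\int f\,d\bar\rho_t-\frac1t\sum_{s\le t}\int f\,d\rho_s$$
is an average of bounded martingale differences, so it tends to zero. Hence $(\rho,J)\in\mathcal K$ almost surely.

By Skorokhod's theorem, we may assume that $(\bar\rho_t,\bar J_t,\mathbf 1_{\mathcal E})\to(\rho,J,1)$ almost surely. The gap $g_t$ is a function of the first two coordinates. Proposition 7(i) and the inequality $y-1\ge\log y$ give
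$$\liminf g_t\ge J_\infty-J+\beta\int\Big(\frac{\rho_\infty(x)}{\rho(x)}-1\Big)d\mu_{\mathcal X}\ge F^*-F(\rho,J)\ge0.$$
Here we used that $\mu_{\mathcal X}$ has mass one, by Theorem 4.

Since $g_t\ge-1-\beta$, Fatou's lemma gives $\mathbb E[F^*-F(\rho,J)]\le0$. Every limit in law is therefore supported on the maximizers of $F$. Finally, $t\sim T$, so the averages at times $t$ and $T$ differ by $o(1)$. ∎

*Proof of Corollary 9.* Mix a maximizer with $(\rho,J)$, giving the latter weight $\tau$. Optimality yields
$$J-J_\infty+\frac\beta\tau\int\log\Big(1+\tau\Big(\frac{\rho(x)}{\rho_\infty(x)}-1\Big)\Big)d\mu_{\mathcal X}\le0.$$
Fatou's lemma as $\tau\downarrow0$ proves the first claim.

Under free movement, write
$$F=c-\int(c-r)\,d\rho+\beta\int m\log\frac{\rho(x)}{m(x)}\,dx.$$
Pointwise maximization gives the density $\beta m/(c-r)$ and allows singular mass only where $r=c$. With the stated $c$, either this density has mass one, or $c=\max r$ and the remaining mass can be placed on $\{r=c\}$. ∎

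### A.7 The Exact Matérn Bonus

*Proof of Theorem 10.* The kernel has Fourier transform $\hat k(\omega)=c_0(c_1+|\omega|^2)^{-d/(2\alpha)}$. Put $e(\omega)=\lambda|\omega|^{d/\alpha}/c_0$. By scaling, there is $A>0$ such that
$$\Lambda(y):=(2\pi)^{-d}\int\log\big(1+y/e(\omega)\big)\,d\omega=Ay^\alpha.$$
We first show that any measures $S_t$ on $\mathcal X$ of mass $t$ with $S_t/t\to\rho$ satisfy
$$\limsup t^{-\alpha}\mathcal I(S_t)\le AZ(\rho),\tag{17}$$
$$\liminf t^{1-\alpha}\int u_{S_t}d\rho'\ge\alpha A\int\rho'(x)\rho(x)^{\alpha-1}dx\quad\text{for every probability measure }\rho'.\tag{18}$$

*Proof of (17).* Cover $\mathcal X$ by a grid of cubes $Q$ of side $h$ with $\rho$-null boundaries. Let $k_{\rm per}$ be the periodization of $k$ with period $h'>h$. Its Fourier coefficients are $\hat k(\omega)/h'^d$ for $\omega\in(2\pi/h')\mathbb Z^d$.

The difference $k-k_{\rm per}$ is smooth on $(-h',h')^d$. On $Q-Q$, it therefore agrees with a Fourier series of period $2h'$ whose coefficients $c_j$ decay faster than any power. Replacing $c_j$ by $|c_j|$ increases the kernel in the positive semidefinite order. Hadamard's inequality for the resulting features gives
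$$\mathcal I(S_t|_Q)\le\sum_\omega\log\Big(1+\frac{S_t(Q)\hat k(\omega)}{\lambda h'^d}\Big)+\sum_j\log\Big(1+\frac{t|c_j|}\lambda\Big).$$
The first sum is a Riemann sum, equal to $t^\alpha h'^d\Lambda(\rho(Q)/h'^d)+o(t^\alpha)$. The second is $o(t^\alpha)$.

Sum over $Q$ by subadditivity, and let $h'\downarrow h$. The resulting bound is $A\sum_Q|Q|(\rho(Q)/|Q|)^\alpha$. As $h\to0$, it tends to $AZ(\rho)$ by Lebesgue differentiation and uniform integrability, since $\alpha<1$. With a single cube, the same argument gives $d_{\rm eff}(S_t)\le\mathcal I(S_t)\le Ct^\alpha$ uniformly.

*Proof of (18).* Fix $y>0$ and define $\psi$ by $\hat\psi=1/(y+e)$. Let $a=(2\pi)^{-d}\int e\,\hat\psi^2$. Then
$$\psi(0)=a+y\|\psi\|_2^2=\Lambda'(y).$$
Put $l=t^{\alpha/d}$ and $f=\psi(l(\cdot-x))$. By dominated convergence, the Hilbert space norm of $f$ satisfies $\lambda\|f\|^2=t^{1-\alpha}(a+o(1))$. Using $f$ in (1) gives
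$$\frac{\Lambda'(y)^2}{t^{1-\alpha}u_{S_t}(x)}\le a+l^d\int\psi(l(x'-x))^2\,\frac{dS_t(x')}t+o(1).$$
Apply Lemma 11 as in the proof of Proposition 7(i). For each $y>\rho(x_0)$, it gives $\sigma(x_0)\ge\rho'(x_0)\Lambda'(y)$. Letting $y\downarrow\rho(x_0)$ and integrating proves (18).

*The closed loop.* Step 1 of Appendix A.6 now gives $\sum_{s<t}\mathbb Ea_s\le Ct^\alpha$. Thus $a_t\downarrow0$ almost surely, and equicontinuity gives $\|u_t\|_{\mathcal X}\to0$. By the martingale strong law, almost surely every limit point of $\bar\rho_t$ belongs to $\mathcal K$.

Let $Z^*=\sup_{\mathcal K}Z$. Concavity of $y^\alpha$ gives
$$\alpha\int\rho'(x)\rho(x)^{\alpha-1}dx\ge Z(\rho')-(1-\alpha)Z(\rho).$$
Together with (18), this shows that $\liminf t^{1-\alpha}a_t\ge\alpha AZ^*$ almost surely.

By (11) and $z_t=O(t^{\alpha-1})$, the agent's choice satisfies
$$\int u_t\,d\rho_{t+1}\ge(1-o(1))a_t-o(t^{\alpha-1}).$$
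Applying (12) and Fatou's lemma, and summing over $t$, gives $\liminf T^{-\alpha}\,\mathbb E\,\mathcal I(S_T)\ge AZ^*$.

Let $\rho$ be any limit in law of $\bar\rho_T$. Skorokhod's theorem, (17) and the uniform bound on $T^{-\alpha}\mathcal I(S_T)$ give $\mathbb EZ(\rho)\ge Z^*$. Since $\rho$ belongs to $\mathcal K$, it maximizes $Z$ almost surely. ∎
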